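# The Price of Unknown Gaps in Online Sign Identification with Gap-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed-budget thresholding bandit problem, a learner samples $K$ distributions and then reports the sign of each mean. When all mistakes cost the same, a constant multiple of the budget is enough to compete with an oracle that knows the gaps. We show that this fails for the sum-of-gaps loss of Ouhamma, Degenne, Gaillard and Perchet, and for every nondecreasing cost of polynomial growth that vanishes at the threshold. Consider the best algorithm that has $T\gtrsim K\log K$ samples and knows the gaps up to a permutation. Matching its loss within a constant factor on all instances takes
$$\Theta\Big(T\cdot\min\big\{\log K,\ \sqrt{\log(T/K)}\big\}\Big)$$
samples. The upper and lower bounds are non-asymptotic, and our algorithm needs only a bound on the growth of the cost. We also identify the benchmark. Up to constants, it is the non-adaptive oracle with one more constraint: the $k$-th closest arm to the threshold receives at most $T/k$ samples.

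## 1 Introduction and related work

A learner facing $K$ unknown distributions, or arms, can use its samples to collect rewards or to answer a question at the end. The thresholding bandit [12] is a problem of the second kind. After $T$ samples, the learner must say for each arm whether its mean $\mu_k$ is positive or negative. Write $E_k$ for the indicator of a wrong answer on arm $k$, and $\Delta_k=|\mu_k|$ for its gap.

The number of errors $\sum_kE_k$ is understood up to constants. The LSA algorithm of Tao et al. [15] is *instance optimal*: given $O(T)$ samples, its loss on every instance is within a constant factor of the best loss achievable with $T$ samples and known gaps. Ouhamma et al. [13] placed LSA in a family of index-based algorithms and reduced the constant in the exponent to 4, relative to the non-adaptive oracle. They proved a similar bound for their algorithm FWT on the sum of gaps $\sum_k\Delta_kE_k$, once $T$ is large compared with $\sum_k\Delta_k^{-2}$. They also proposed extending the approach to other regular gap-dependent losses.

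We determine how far any such extension can go. The difficulty comes from arms at the threshold. Under unit costs, one such arm forces a loss of order one, so very accurate answers on the other arms have little value. Under the sum of gaps, such an arm costs nothing, and the best loss can be exponentially small. A group of arms that look slightly positive may then consist of free arms, or it may be the group that determines the loss. The learner has to hedge between these explanations at several scales, and the number of scales turns out to be of order $\sqrt{\log(T/K)}$.

### 1.1 Contributions

We study the losses $\sum_kf(\Delta_k)E_k$, where $f$ is nondecreasing, grows at most polynomially, and has $f(0)=0$.

**The exact order of the price of unknown gaps.** For $T\gtrsim K\log K$, competing with an oracle that knows the gaps up to a permutation requires multiplying the budget by a factor of order
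$$\min\big\{\log K,\sqrt{\log(T/K)}\big\}.$$
Theorem 3 proves this for every such $f$ and every algorithm, so instance optimality is impossible. Theorem 2 gives an algorithm that attains this factor. For $T=K^2$ the price is of order $\sqrt{\log K}$, and it reaches order $\log K$ only when $\log T\gtrsim\log^2K$. For $T$ below a small multiple of $K\log K$, it is bounded.

**The benchmark for gap-dependent costs.** It was observed in [13] that the non-adaptive oracle has an M-shaped allocation, which neglects the arms nearest the threshold and which a learner cannot reproduce. Theorem 1 quantifies what this costs on every instance. Up to constants, not knowing which arm has which gap is equivalent to the constraints $n_k\le T/k$ on the oracle's allocation, with arms ranked by gap.

**Two limiting examples.** FWT can need exponentially many samples to match the benchmark (Proposition 1). Without the growth condition on $f$, the price can be of order at least $\log T/\log\log T$ (Proposition 2).

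### 1.2 Additional related work

**Prices of adaptation at fixed budget.** Carpentier and Locatelli [3] proved that unknown gaps cost a factor $\log K$ in best-arm identification, matching the elimination algorithms of [1, 10]. Degenne [6] and Goldberger [8] proved logarithmic lower bounds relative to the static oracle. Our lower bound borrows from [3] the step of flipping an under-sampled arm. Here that step is not enough, since a flip leaves the gaps unchanged. We must also move all harder arms to the threshold, and the information cost of doing so produces the square root. Gong and Sellke [9] found an overhead that grows with the budget in a different, infinite-armed problem. Balagopalan et al. [2] reduce fixed budget to fixed confidence in best-arm identification, up to logarithmic factors.

**Permutation benchmarks and gap-dependent losses.** Comparing with algorithms that know the instance up to a permutation is an idea we take from the fixed-confidence literature [4, 14]. Cheshire et al. [5] give minimax rates for the largest misclassified gap. For the sum of gaps, the closest results we know are the upper bounds of [13].

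## 2 Preliminaries

There are $K\ge2$ arms. Arm $k$ has distribution $\mathcal N(\mu_k,1/2)$, with $\mu\in[-1,1]^K$. With this variance, $\Delta_k=|\mu_k|$ is the normalized gap of [13]. An algorithm with budget $T$ is a possibly randomized rule that makes at most $T$ pulls and returns signs $\hat s_k\in\{-1,1\}$. We assume $T\ge K$. The expected loss is
$$R(\mu)=\sum_{k=1}^Kf(\Delta_k)\,\mathbb P_\mu(E_k=1),\qquad E_k=\mathbb I\{\hat s_k\mu_k<0\}.$$

Fix $p\ge1$. Except in Proposition 2, the cost satisfies the following condition.

**Assumption 1.** The function $f:[0,1]\to\mathbb R_+$ is nondecreasing, $f(0)=0<f(1)$, and $f(y)\le(y/x)^pf(x)$ for $0<x\le y\le1$.

This covers $f(x)=x^\alpha$ for $0<\alpha\le p$. It also covers $f(x)=\mathbb I\{x>0\}$, the number of errors when ties are not counted. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. Powers of two are $1,2,4,\dots$, and $\log_+=\max\{\log,0\}$.

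Each arm has an infinite list of independent samples, revealed in order. Let $\hat\mu_{k,s}$ be the mean of the first $s$ samples of arm $k$. Ville's inequality for the exponential martingale gives, for all real $t,x\ge0$ and either sign,
$$\mathbb P\big(\exists s\ge t:\ \pm(\hat\mu_{k,s}-\mu_k)\ge x\big)\le e^{-tx^2}.\tag{1}$$

### 2.1 The benchmarks: an adaptive oracle and a capped allocation

A *signed permutation* of $\mu$ is obtained by permuting its coordinates and changing some signs. Define
$$\mathrm{OPT}_T(\mu)=\inf_{\text{algorithms with budget }T}\ \ \max_{\mu'\text{ a signed permutation of }\mu}R(\mu').$$
This is the loss of the best adaptive algorithm that is told the multiset of gaps. For $A\ge1$, the *price of unknown gaps* is
$$\rho_A(K,T)=\inf\big\{\rho\ge1:\ \text{some algorithm with budget }\rho T\text{ has }R(\mu)\le A\,\mathrm{OPT}_T(\mu)\text{ for all }\mu\big\}.$$

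To make the benchmark explicit, order the arms so that $\Delta_1\le\dots\le\Delta_K$. The *capped oracle* has value
$$V_T(\mu)=\min\Big\{\sum_kf(\Delta_k)e^{-n_k\Delta_k^2}\ :\ \sum_kn_k\le T,\quad 0\le n_k\le \frac Tk\Big\},$$
where the $n_k$ are real. Without the constraints $n_k\le T/k$, this is the non-adaptive oracle of [13].

**Theorem 1.** *For all $\mu$ and all $T\ge K$,*
$$\mathrm{OPT}_T(\mu)\ge\tfrac14V_{192T}(\mu)\qquad\text{and}\qquad\mathrm{OPT}_{CT}(\mu)\le C\,V_T(\mu).$$

The two inequalities are proved in Appendices A.1 and D.3.

The uncapped oracle is too strong a benchmark here. On $\mu=(0,\dots,0,1)$ its value is $f(1)e^{-T}$, whereas $\mathrm{OPT}_{\rho T}(\mu)\ge\frac14f(1)e^{-192\rho T/K}$. Matching it for large $T$ requires $\rho$ of order $K$.

### 2.2 An arm can hide among the harder arms

Call an algorithm *symmetric* if it applies a uniformly random signed permutation to the arms before starting and undoes it on the output. The caps come from the next lemma.

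**Lemma 1.** *Let $\Delta_1\le\dots\le\Delta_K$ and $\Delta_k>0$. Every symmetric algorithm with budget $T$ satisfies*
$$\mathbb P_\mu(E_k=1)\ge\tfrac14\exp\big(-192\,T\Delta_k^2/k\big).$$

The lemma applies even to algorithms that know the gaps. Such an algorithm could notice that one gap is missing and another appears twice, and then concentrate on the two suspects. The proof, in Appendix A.1, spreads the discrepancy along a chain of lightly sampled arms.

## 3 Algorithm and upper bound

### 3.1 Row and column scans

Set $q=2p+20$, $b=1024q+192$ and $B=3bT$. For powers of two $n$ and $u$, define
$$\tau_k(n,u)=\min\big\{s\text{ a power of two}:\ s=n\ \text{ or }\ s\hat\mu_{k,s}^2\ge8q\log(u/s)\big\},\qquad W(n,u)=\sum_k\tau_k(n,u).$$
Arm $k$ thus stops when an index of LSA type [15] reaches the level $8q\log u$, or when it reaches the *cap* $n$. The time $\tau_k(n,u)$ is nondecreasing in both arguments.

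A *scan* is given a budget and a coordinatewise nondecreasing sequence of pairs $(n,u)$. For each pair in turn, it reads the list of every arm $k$ up to position $\tau_k(n,u)$, after which the pair is *completed*. The scan halts when continuing would make it read more distinct samples than its budget. All scans share the same lists. A sample revealed by an earlier scan needs no new pull, but it still counts toward the budget of the current scan.

By monotonicity, a scan completes a pair of its sequence exactly when $W(n,u)$ is at most its budget. This is the stopping-time description of index-based algorithms used in [13, 15]. We use two kinds of scan.

- The **row scan of height $h$** has budget $B$ and sequence $(n,2^hn)$ for $n=1,2,4,\dots$. It returns the largest completed cap $\hat n_h$.
- The **column scan at cap $n$** has budget $5B$ and sequence $(n,u)$ for $u=1,2,4,\dots$. If it has read $n$ samples of every arm, it halts and all its pairs count as completed.

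Let
$$r=\begin{cases}1&\text{if }T\le\frac14K\log K,\\[2pt] \big\lceil\min\{\log_2K,\sqrt{\log_2(2T/K)}\}\big\rceil&\text{otherwise.}\end{cases}$$

> **Algorithm 1.** Inputs: $K$, $T$, $p$.
> 1. Run the row scans of heights $h=1,2^r,2^{2r},\dots,2^{r^2}$.
> 2. Run a column scan at each returned cap $\hat n_h$.
> 3. Round each number $T/j$, for $j=1,\dots,2^r$, up to a power of two. Run a column scan at each of the at most $r+1$ distinct results.
> 4. For each arm, return the sign of the mean of all its revealed samples.

### 3.2 Loss upper bound

**Theorem 2.** *Algorithm 1 makes at most $11(r+1)B\le CrT$ pulls. For every $f$ satisfying Assumption 1 and every $\mu\in[-1,1]^K$, its loss is at most $C\,V_T(\mu)$.*

The proof is in Appendices B to D. It uses only independence and (1), so the theorem also holds for sub-Gaussian arms with variance proxy $1/2$.

At a constant cost in loss, the capped oracle can give up on its $m-1$ hardest arms, for a suitable $m$. On the next arm it aims at an error probability of roughly $e^{-L}$. One column scan at a cap of order $T/m$ reproduces this behavior, but $m$ is unknown. There are two cases.

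1. If $m\le2^r$, step 3 tries the right cap.
2. If $m>2^r$, the abandoned arms reveal the cap. In the case that matters, most of them are very close to the threshold. A row scan of height $h$ overshoots $T/m$ only if a constant fraction of them stop early, which has probability $e^{-\Omega(mh)}$. So any height between $L/m$ and $L$ is reliable enough, and heights spaced by a factor $2^r$ suffice.

We always have $L\le3T/K$. The two cases therefore need about $r$ and $\log_2(T/K)/r$ scans, and our choice of $r$ balances them.

Running Algorithm 1 with $192T$ in place of $T$ and applying Theorem 1 gives the following.

**Corollary 1.** *There is $A_0$, depending only on $p$, such that for $A\ge A_0$ and $T\ge K$,*
$$\rho_A(K,T)\le C\min\big\{\log K,\sqrt{\log(2T/K)}\big\}.$$
*Moreover, $\rho_A(K,T)\le C$ when $T\le cK\log K$.*

## 4 Matching the oracle? The cost of unknown gaps

**Theorem 3.** *Let $f$ satisfy Assumption 1 and let $T\ge CK\log K$. For every $A\ge1$,*
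$$\rho_A(K,T)\ge c\min\Big\{\log K,\ \sqrt{\log_+\frac{T}{K\log(2A)}}\Big\}.$$

For fixed $A\ge A_0$, this matches Corollary 1. The order is unchanged even for $A=\exp(\sqrt{T/K})$, so a large prefactor in the loss does not remove the price.

The proof, in Appendix A.2, uses $J$ groups of arms, where group $j$ has $2^j$ arms and gaps increase with $j$. Any algorithm spends at most a fraction $1/J$ of its budget on some group $j$. If the harder groups are moved to the threshold, group $j$ determines the loss, and the oracle can spend a constant fraction of its budget there. For this move to go unnoticed, the error exponents of successive groups must grow by a factor exponential in $J$. Exponents are at most of order $T/K$, which leaves room for about $\sqrt{\log(T/K)}$ groups.

Exact ties play no role when $f$ is continuous, as it is for the sum of gaps. In that case Pinsker's inequality shows that the losses of all algorithms with a given budget are equicontinuous in $\mu$. Hence $\mathrm{OPT}_T$ is continuous, and excluding instances with a zero mean does not change $\rho_A$.

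**FWT can be far from the benchmark.** For the sum of gaps, FWT pulls an arm with the smallest index
$$x-\tfrac32\log x+\tfrac32\log s,\qquad x=\max\{s\hat\mu_{k,s}^2,\tfrac32\},$$
where $s$ is the arm's current number of pulls [13, Section 3.3].

**Proposition 1.** *Let $f(x)=x$ and $\mu=(0,1)$. With budget $T$, FWT has loss at least $T^{-3-o(1)}$, while $\mathrm{OPT}_T(\mu)\le e^{-\lfloor T/2\rfloor}$.*

*Proof.* Uniform sampling gives the second claim. By (1) and a union bound, with probability at least $1/2$ we have $s\hat\mu_{1,s}^2\le\log(4T)$ for all $s\le T$. The index of arm 1 then never exceeds $\frac52\log(4T)$.

Independently, with probability $T^{-3-o(1)}$, the first sample of arm 2 is below $-\sqrt{3\log T}$. Its index is then at least $(3-o(1))\log T$. For large $T$, arm 2 is never pulled again and is misclassified. ∎

This is consistent with Corollary 3 of [13], whose condition on $T$ requires nonzero gaps.

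**The growth condition matters.** For very steep costs, no algorithm achieves the rate of Corollary 1.

**Proposition 2.** *Fix $A\ge1$. For every large enough integer $J$, there is a nondecreasing $f$ with $f(0)=0$ such that $\rho_A(K,T)\ge J/5000$ for $K=2^{J+1}-2$ and $T=2^{J+2}J^{J+1}$.*

Here $J$ is of order $\log T/\log\log T$. The proof is in Appendix A.3.

## Discussion

Index-based sampling extends to all costs satisfying Assumption 1, once the indices are capped and several caps are tried. The constant-factor guarantee available for unit costs does not extend, and the number of caps tried by Algorithm 1 is of the optimal order.

Our constants are large, and we have not tried to optimize them. We have not located the point between $cK\log K$ and $CK\log K$ at which the price becomes unbounded. It also remains open whether an anytime algorithm achieves the same price, and whether $\log T/\log\log T$ is the worst order over all known nondecreasing costs.

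## References

[1] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[2] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

[3] A. Carpentier, A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.

[4] L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*, 2017.

[5] J. Cheshire, P. Ménard, A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020.

[6] R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.

[7] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

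[8] M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.

[9] X.-Y. Gong, M. Sellke. Asymptotically optimal quantile pure exploration for infinite-armed bandits. *NeurIPS*, 2023.

[10] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[11] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] A. Locatelli, M. Gutzeit, A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[13] R. Ouhamma, R. Degenne, P. Gaillard, V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

[14] M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[15] C. Tao, S. Blanco, J. Peng, Y. Zhou. Thresholding bandit with optimal aggregate regret. *NeurIPS*, 2019.

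## A Lower bounds

Let $N_k$ be the final number of pulls of arm $k$. The Kullback–Leibler divergence between the laws of a run under mean vectors $\nu$ and $\nu'$ is
$$D(\nu,\nu')=\sum_k\mathbb E_\nu[N_k](\nu_k-\nu'_k)^2.$$
For every event $F$ determined by the run, writing $D=D(\nu,\nu')$,
$$\mathbb P_\nu(F)+\mathbb P_{\nu'}(F^c)\ge\tfrac12e^{-D},\tag{2}$$
$$\mathbb P_\nu(F)\ge\tfrac12\ \Longrightarrow\ \mathbb P_{\nu'}(F)\ge\tfrac14e^{-2D}.\tag{3}$$
The first is the Bretagnolle–Huber inequality [11]. The second follows from the data-processing bound $D\ge\mathbb P_\nu(F)\log(1/\mathbb P_{\nu'}(F))-\log2$ of [7].

### A.1 Lower bound on the adaptive oracle

*Proof of Lemma 1.* By symmetry we may take $\mu=(\Delta_1,\dots,\Delta_K)$. Let $e_k=\mathbb P_\mu(E_k=1)$. On any signed permutation of $\mu$, the arm that carries the $k$-th coordinate is misclassified with the same probability $e_k$.

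As in Riesz's rising sun lemma, let $i$ maximize $\Delta_j-2j\Delta_k/k$ over $1\le j\le k$. Comparing with $j=1$ gives $i-1\le k/2$, so $w:=k-i+1\ge k/2$. Comparing with $j\in\{i,\dots,k\}$ gives $\Delta_j-\Delta_i\le2(j-i)\Delta_k/k$.

Let $\nu$ be $\mu$ with its $k$-th coordinate replaced by $\Delta_i$. Relabel the arms $k,i,i+1,\dots,k-1$ as $1,\dots,w$, in this order. Their means under $\nu$ satisfy
$$x_1\le\dots\le x_w\le\Delta_k,\qquad x_l-x_1\le2l\Delta_k/k.$$

Let $\beta\ge0$ be maximal with $2^{\beta+1}-1\le w$. Then $k/8\le2^\beta\le k$. For $d=0,\dots,\beta$, choose a label $l_d\in[2^d,2^{d+1})$ with $\mathbb E_\nu[N_{l_d}]\le T/2^d$. In particular $l_0=1$.

Define $\nu^\pm$ from $\nu$ by giving arm $l_d$ the mean $x_{l_{d+1}}$ for each $d<\beta$, and giving arm $l_\beta$ the mean $\pm\Delta_k$. This removes the extra copy of $\Delta_i$ and restores the gap $\Delta_k$. So $\nu^\pm$ are signed permutations of $\mu$, and
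$$D(\nu,\nu^\pm)\le\sum_{d<\beta}\frac T{2^d}\Big(\frac{2^{d+3}\Delta_k}k\Big)^2+\frac T{2^\beta}\,4\Delta_k^2\le(64+32)\frac{T\Delta_k^2}k.$$
Under $\nu$, one of the two answers for arm $l_\beta$ has probability at least $1/2$. That answer is wrong under $\nu^+$ or under $\nu^-$, and (3) gives the claim. ∎

*Proof of the first inequality of Theorem 1.* Symmetrizing an algorithm replaces its loss by the average over signed permutations, which is at most the maximum. It therefore suffices to bound $R(\mu)$ for symmetric algorithms.

Let $\Delta_k>0$. Flipping arm $k$ and applying (2) gives $e_k\ge\frac14\exp(-4\mathbb E_\mu[N_k]\Delta_k^2)$. Combined with Lemma 1, this gives
$$e_k\ge\tfrac14e^{-n_k\Delta_k^2},\qquad n_k=\min\{4\mathbb E_\mu[N_k],\,192T/k\}.$$
The allocation $(n_k)$ is feasible for $V_{192T}$, and arms with zero gap contribute to neither side. ∎

### A.2 Proof of Theorem 3

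**The instances.** Let $\lambda_0=C_1\log(2A)$, where $C_1\ge2$ depends only on $p$ and is chosen below. Let $J$ be the largest positive integer such that
$$2^{J+1}\le K\qquad\text{and}\qquad4^{J^2+1}\lambda_0\le T/K,$$
with $J=0$ if there is none. Since $J+1$ violates one of these conditions, the minimum in the theorem is at most $C(J+1)$. As $\rho_A\ge1$, it suffices to prove $\rho_A\ge J/2000$ when $J\ge1$.

For $1\le j\le J$, take disjoint groups $I_j$ of $2^j$ arms, and set
$$\lambda_j=4^{Jj}\lambda_0,\qquad y_j=\sqrt{2^j\lambda_j/T}.$$
Then
$$4^J\le\lambda_j\le\frac T{4K},\qquad T^{-1/2}\le y_j\le\frac12,\qquad \frac{y_{j+1}}{y_j}\ge2^J\quad(j<J).$$
Let $\nu$ have mean $y_j$ on $I_j$ for each $j$, and mean $1$ on the remaining arms. Let $\nu^j$ be obtained from $\nu$ by setting the means on $I_1,\dots,I_{j-1}$ to zero.

**Lemma 2.** *If $T\ge CK\log K$, then $\mathrm{OPT}_T(\nu^j)\le C_2f(y_j)e^{-\lambda_j/100}$, where $C_2$ depends on $p$ but not on $C_1$.*

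*Proof.* Set
$$t_1=\Big\lfloor\frac T{3K}\Big\rfloor,\qquad t_2=\Big\lfloor\frac T{3\cdot2^{J+1}}\Big\rfloor,\qquad t_3=\Big\lfloor\frac T{3\cdot2^{j+1}}\Big\rfloor.$$
We have $1\le t_1\le t_2\le t_3$, so each floor is at least half of its argument. Consider the following algorithm, which makes at most $T$ pulls.

1. Sample every arm $t_1$ times, and keep the $2^{J+1}-2$ arms with the smallest absolute empirical means.
2. Bring these arms to $t_2$ samples, and keep the $2^{j+1}-2$ with the smallest absolute empirical means.
3. Bring these arms to $t_3$ samples. Return the empirical signs of all arms.

Fix any signed permutation of $\nu^j$. Let $F_1$ be the event that some empirical mean at time $t_1$ is off by at least $1/4$. By (1), $\mathbb P(F_1)\le2Ke^{-T/(96K)}$. Since $f(1)\le T^{p/2}f(y_j)$, the expected loss incurred on $F_1$ is at most
$$2K^{2+p/2}(T/K)^{p/2}f(y_j)e^{-T/(96K)}\le Cf(y_j)e^{-T/(192K)}\le Cf(y_j)e^{-\lambda_j/48}.$$
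The first inequality uses $T/K\ge C\log K$. Outside $F_1$, step 1 discards exactly the arms of gap 1, with the correct signs.

Consider an arm of $I_i$ with $i>j$, and put $z=y_i/y_j\ge2^J$. Then
$$t_2y_i^2\ge\frac{z^2\,2^j\lambda_j}{12\cdot2^J}\ge\frac{z\lambda_j}6.\tag{4}$$
Outside $F_1$ this arm has at least $t_2$ samples. By (1) and $z\lambda_j\ge z+\lambda_j-1$, it contributes at most
$$f(y_j)z^pe^{-z\lambda_j/6}\le Cf(y_j)e^{-\lambda_j/6}.$$

If $j<J$, let $F_2$ be the event that some arm of $I_1\cup\dots\cup I_J$ has its empirical mean at time $t_2$ off by at least $y_{j+1}/4$. If $j=J$, let $F_2$ be empty. By (4), $\mathbb P(F_2)\le2^{J+2}e^{-\lambda_j/96}$. Outside $F_1\cup F_2$, every arm of $I_j$ gets $t_3$ samples, and $t_3y_j^2\ge\lambda_j/12$. So outside $F_1$, each arm of $I_j$ contributes at most
$$f(y_j)\big(2^{J+2}e^{-\lambda_j/96}+e^{-\lambda_j/12}\big).$$

The groups before $I_j$ cost nothing. There are fewer than $2^{J+1}$ arms in all the groups, and $4^J\le\lambda_j$. The total loss is thus at most $C\lambda_jf(y_j)e^{-\lambda_j/96}$, which implies the claim. ∎

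**The change of measure.** Suppose an algorithm with budget $\rho T$ satisfies $R\le A\,\mathrm{OPT}_T$ on all instances. Under $\nu$, some group $I_j$ receives at most $\rho T/J$ pulls in expectation. Hence some $k\in I_j$ has $\mathbb E_\nu[N_k]\le\rho T/(J2^j)$.

Choose a sign $s$ with $\mathbb P_\nu(\hat s_k\ne s)\ge1/2$. Let $\nu'$ be $\nu^j$ with its $k$-th mean set to $sy_j$. With the convention $y_0=0$,
$$D(\nu,\nu')\le\rho Ty_{j-1}^2+\frac{\rho T}{J2^j}\,4y_j^2\le\rho\lambda_j\Big(\frac{2^{J-1}}{4^J}+\frac4J\Big)\le\frac{5\rho\lambda_j}J.$$
Since $\nu'$ is a signed permutation of $\nu^j$, inequality (3) and Lemma 2 give
$$\tfrac14f(y_j)e^{-10\rho\lambda_j/J}\le R(\nu')\le AC_2f(y_j)e^{-\lambda_j/100}.$$
Assumption 1 ensures $f(y_j)>0$. Choose $C_1$ so that $\lambda_0\ge200\log(4AC_2)$ for all $A\ge1$. Then $10\rho/J\ge1/200$, that is, $\rho\ge J/2000$. ∎

### A.3 Proof of Proposition 2

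Let $J\ge8$ and $\lambda_i=J^{i+1}$ for $0\le i\le J$. Partition the arms into groups $I_i$ of size $2^i$, for $1\le i\le J$. Let $\nu$ have mean $y_i=\sqrt{2^i\lambda_i/T}$ on $I_i$. Then $y_J=1/2$, and $y_{i+1}\ge4y_i$ for $i<J$.

Put $y_0=0$ and $y_{J+1}=1$. Define $f(0)=0$ and $f=e^{\lambda_i/128}$ on $(y_i,y_{i+1}]$ for $0\le i\le J$. Suppose $\nu'$ is obtained from $\nu$ by giving one arm of $I_j$ the mean $\pm2y_j$. We first show that
$$\mathrm{OPT}_T(\nu')\le2JK^2.$$

Run stages $i=J,\dots,1$, starting with all arms active. Stage $i\ne j$ draws $\lfloor T/(J2^{i+2})\rfloor$ fresh samples from each active arm, and stage $j$ draws $\lfloor T/2^{j+2}\rfloor$. Stage $i$ then removes the $2^i$ arms with the largest absolute empirical means and reports their empirical signs. This uses at most $T$ pulls.

Say that stage $i$ fails if one of its empirical means is off by at least $y_i/4$. Before the first failure, stage $i$ removes exactly $I_i$, with the correct signs. A first failure at $i\ne j$ has probability at most $2Ke^{-\lambda_i/(128J)}$ and costs at most $Kf(y_i)=Ke^{\lambda_i/(128J)}$. A first failure at $j$ has probability at most $2Ke^{-\lambda_j/128}$ and costs at most $Ke^{\lambda_j/128}$. Summing over the stages proves the bound.

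Now take any algorithm with budget $\rho T$. Choose $j,k,s$ as in Appendix A.2, and obtain $\nu'$ from $\nu$ by giving arm $k$ the mean $2sy_j$. Then $D(\nu,\nu')\le9\rho\lambda_j/J$, and (3) gives
$$R(\nu')\ge\tfrac14\exp\big(\lambda_j/128-18\rho\lambda_j/J\big).$$
If $R(\nu')\le2AJK^2$, then for large $J$
$$\frac{18\rho}J\ge\frac1{128}-\frac{\log(8AJK^2)}{J^2}\ge\frac1{256}.\qquad∎$$

## B The capped oracle

Order the gaps increasingly, and write $f_k=f(\Delta_k)$ and $V=V_T(\mu)$. If $\sum_kf_k\le4V$, every algorithm has loss at most $4V$. We assume from now on that $\sum_kf_k>4V$, which implies $V>0$. Define
$$m=\min\Big\{j:\sum_{k\le j}f_k>4V\Big\},\qquad\delta=\Delta_m,\qquad M=\sum_{k\ge m}\frac{\delta^2}{\Delta_k^2},\qquad L=\max\Big\{1,\log\frac{Mf_m}V\Big\}.$$
Then $\delta>0$, $M\ge1$ and $\sum_{k<m}f_k\le4V<mf_m$.

**Lemma 3.**

(a) $m\le3T\delta^2$.

(b) $\displaystyle\sum_{k\ge m}\frac{L+\log(\Delta_k^2/\delta^2)}{\Delta_k^2}\le4T$. *In particular, $LM\le4T\delta^2$.*

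(c) $\displaystyle\sum_{k\ge m}f_k\Big(e^{-T\Delta_k^2/m}+e^{-L}(\delta/\Delta_k)^{p+2}\Big)\le2V$.

(d) *Either $m\le2^r$ or $L\le3m\,2^{r^2}$.*

*Proof.* Let $(n_k)$ attain $V$, and set $v_k=e^{-n_k\Delta_k^2}$. The caps give $v_k\ge e^{-T\Delta_k^2/k}$.

(a) The indices in $(m/2,m]$ carry at least half of $\sum_{k\le m}f_k$, and each has $v_k\ge e^{-2T\delta^2/m}$. Thus $V>2Ve^{-2T\delta^2/m}$, so $m<2T\delta^2/\log2\le3T\delta^2$.

(b) Apply $\log x\le x-1$ to $x=v_ke^L\Delta_k^2/\delta^2$. This gives
$$L+\log(\Delta_k^2/\delta^2)\le n_k\Delta_k^2+v_ke^L\Delta_k^2/\delta^2-1.$$
Divide by $\Delta_k^2$ and sum over $k\ge m$. Since $\sum_{k\ge m}v_k\le V/f_m$, the sum in (b) is at most
$$T+\frac{e^LV/f_m-M}{\delta^2}.$$
Now $e^LV/f_m=\max\{eV/f_m,M\}\le m+M$, and (a) finishes the proof.

(c) For $k\ge m$ we have $e^{-T\Delta_k^2/m}\le v_k$, so the first terms sum to at most $V$. Since $f_k\le f_m(\Delta_k/\delta)^p$, the second terms sum to at most $e^{-L}Mf_m\le V$.

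(d) At least half of the $K-m+1$ indices $k\ge m$ exceed $K/2$, and those indices have $v_k\ge e^{-2T/K}$. Hence
$$V\ge\tfrac12(K-m+1)f_me^{-2T/K}.\tag{5}$$
As $M\le K-m+1$ and $T\ge K$, this gives $L\le3T/K$.

If $T>\frac14K\log K$, then either $2^r\ge K\ge m$ or $2^{r^2}\ge T/K\ge L/3$.

If $T\le\frac14K\log K$, combine (5) with $mf_m>4V$ to get $m>2(K-m+1)e^{-2T/K}$. Therefore
$$m\ge\min\{K/2,\,Ke^{-2T/K}\}=Ke^{-2T/K}\ge\sqrt K\ge\log K\ge L.\qquad∎$$

## C Properties of the stopping times

**Lemma 4.** *Let $n,u$ be powers of two.*

(a) *If $\Delta_k>0$, then*
$$\mathbb P\big(\exists s\ge\tau_k(n,u):\ \hat\mu_{k,s}\mu_k\le0\big)\le e^{-n\Delta_k^2}+C(u\Delta_k^2)^{-q}.$$

(b) *If $n\Delta_k^2\le1$ and $h\ge1$ is an integer, then $\mathbb P\big(\tau_k(n,2^hn)<n\big)\le2^{-2qh}$.*

*Proof.* Suppose $t>0$ satisfies $t\Delta_k^2\le2q\log(u/t)$. For $s\le t$, the inequality $s\hat\mu_{k,s}^2\ge8q\log(u/s)$ forces $s(\hat\mu_{k,s}-\mu_k)^2\ge2q\log(u/s)$. By (1), this has probability at most $2(s/u)^{2q}$. Summing over powers of two gives
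$$\mathbb P\big(\tau_k(n,u)\le t\ \text{ and }\ \tau_k(n,u)<n\big)\le4(t/u)^{2q}.\tag{6}$$

For (b), apply (6) with $t=n/2$ and $u=2^hn$.

For (a), let $z=u\Delta_k^2$. By enlarging $C$, we may assume $z>1$ and $q\log z\le\sqrt z$. Take $t=q\log z/\Delta_k^2$. Then $u/t\ge\sqrt z$, so (6) applies. It shows that $\tau_k(n,u)\ge\min\{n,t\}$ except with probability $4z^{-q}$. By (1), a wrong sign at any time $s\ge\min\{n,t\}$ has probability at most $e^{-n\Delta_k^2}+z^{-q}$. ∎

**Lemma 5.** *There is an event $G$ with $\mathbb P(G^c)\le e^{-2L}$ such that, for all powers of two $n$ and $u$ with $u\le e^{3L}/\delta^2$,*
$$W(n,u)\le mn+bT\ \text{ on }G,\qquad\text{and}\qquad\mathbb E[W(n,u)]\le mn+bT.$$

*Proof.* The arms $k<m$ contribute at most $mn$. For $k\ge m$, let $\sigma_k$ be the last $s$ with $\hat\mu_{k,s}/\mu_k<1/2$, or $0$ if there is none. By (1), the independent variables $X_k=\sigma_k\Delta_k^2/4$ satisfy $\mathbb P(X_k\ge x)\le e^{-x}$.

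Put $t_k=32q\big(1+\log_+(u\Delta_k^2)\big)/\Delta_k^2$, so that $t_k\ge\Delta_k^{-2}\ge1$. For $s>\max\{\sigma_k,t_k\}$,
$$s\hat\mu_{k,s}^2\ge s\Delta_k^2/4\ge8q\log(u\Delta_k^2)\ge8q\log(u/s).$$
Hence $\tau_k(n,u)\le2\sigma_k+2t_k$. Also $1+\log_+(u\Delta_k^2)\le4L+\log(\Delta_k^2/\delta^2)$, so Lemma 3(b) gives
$$\sum_{k\ge m}\tau_k(n,u)\le8Y+1024qT,\qquad Y=\sum_{k\ge m}X_k/\Delta_k^2.$$
The same lemma gives $\mathbb E[Y]\le4T$, which proves the bound in expectation.

Let $G=\{Y\le24T\}$, on which the right side above is at most $bT$. For $0\le\theta\le1/2$ we have $\mathbb E[e^{\theta X_k}]\le(1-\theta)^{-1}\le e^{2\theta}$. Thus $\mathbb E[e^{\delta^2Y/2}]\le e^M$. Since $M$ and $L$ are both at most $4T\delta^2$,
$$\mathbb P(G^c)\le e^{M-12T\delta^2}\le e^{-8T\delta^2}\le e^{-2L}.\qquad∎$$

## D Loss upper bound

Algorithm 1 runs $r+1$ row scans and at most $2(r+1)$ column scans. It therefore makes at most $11(r+1)B$ pulls.

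Call a pair $(n,u)$ *covered* if some scan completes a pair $(n',u')$ with $n'\ge n$ and $u'\ge u$. In that case every arm $k$ has at least $\tau_k(n,u)$ revealed samples. For any deterministic pair and any $k\ge m$, Lemma 4(a) then gives
$$\mathbb P(E_k=1)\le\mathbb P\big((n,u)\text{ is not covered}\big)+e^{-n\Delta_k^2}+C(u\Delta_k^2)^{-q}.\tag{7}$$
We derive two bounds from (7) and then combine them.

### D.1 Arms far from the threshold are rarely misclassified

**Lemma 6.** *For $k\ge m$, $\ \mathbb P(E_k=1)\le C(\delta/\Delta_k)^q$.*

*Proof.* Let $z=\Delta_k/\delta\ge1$, and let $n$ be the largest power of two not exceeding $1/(\delta\Delta_k)$. Then $n\le\delta^{-2}$, so Lemmas 3(a) and 5 give $\mathbb E[W(n,2n)]\le(b+3)T$.

The variable $W(n,2n)$ is a sum of independent terms in $[0,n]$. Using $e^x\le1+2x$ on $[0,1]$, Markov's inequality and Lemma 3(a),
$$\mathbb P\big(W(n,2n)>B\big)\le\exp\Big(\frac{2(b+3)T-B}n\Big)\le e^{-3T/n}\le e^{-3T\delta^2z}\le e^{-z}.$$
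Outside this event, the row scan of height 1 completes $(n,2n)$. Since $n\Delta_k^2\ge z/2$, inequality (7) gives
$$\mathbb P(E_k=1)\le e^{-z}+e^{-z/2}+Cz^{-q}\le Cz^{-q}.\qquad∎$$

### D.2 With large probability, the right cap is tried

**Lemma 7.** *For $k\ge m$, $\ \mathbb P(E_k=1)\le e^{-T\Delta_k^2/m}+Ce^{-2L}$.*

*Proof.* By enlarging $C$, we may assume $L\ge L_0$, where $L_0>1$ is a large constant depending only on $p$. In particular $V/f_m=Me^{-L}$.

Let $\varepsilon=1/(p+2)$. Round $T/m$ and $e^{\varepsilon L}/\delta^2$ up to powers of two, called $n_*$ and $u_*$ respectively. Since $\varepsilon q\ge2$,
$$mn_*\le2T\qquad\text{and}\qquad(u_*\Delta_k^2)^{-q}\le e^{-2L}.$$

**Case 1: $u_*\le n_*$.** We have $2u_*\le e^{3L}/\delta^2$. On $G$, Lemma 5 gives $W(u_*,2u_*)\le(2+b)T\le B$, so the row scan of height 1 completes $(u_*,2u_*)$. The claim follows from (7) and $e^{-x}\le Cx^{-q}$.

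**Case 2: $n_*<u_*$.** By the minimality of $u_*$,
$$T\delta^2/m\le n_*\delta^2<e^{\varepsilon L}.\tag{8}$$
Call a cap $n$ *good* if $n_*\le n\le4B/m$. On $G$, a good cap satisfies $W(n,u_*)\le4B+bT\le5B$, so a column scan at that cap covers $(n_*,u_*)$. By (7), it suffices to show that on $G$ a good cap is tried, except on an event of probability at most $e^{-2L}$.

If $m\le2^r$, step 3 tries $n_*$, which is good. Assume now that $m>2^r$, so that $m\ge3$.

Let $h$ be the largest height used in step 1 with $h\le L$. Then
$$L\le3mh.\tag{9}$$
Indeed, if $h<2^{r^2}$ then $L<2^rh<mh$, and if $h=2^{r^2}$ then (9) is Lemma 3(d). We show that $\hat n_h$ is good.

*The cap is not too small.* By (8) and $h\le L$, we have $2^hn_*\le e^{3L}/\delta^2$. On $G$, Lemma 5 gives $W(n_*,2^hn_*)\le B$, so $\hat n_h\ge n_*$.

*The cap is not too large.* Let $n'$ be the smallest power of two exceeding $4B/m$. Then $n'\le8B/m$, and (8) gives $n'\delta^2\le24b\,e^{\varepsilon L}$.

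Call an arm $j<m$ *flat* if $n'\Delta_j^2\le1$. By Assumption 1, a non-flat arm $j<m$ has $f_j\ge f_m(n'\delta^2)^{-p/2}$. Since $\sum_{j<m}f_j\le4V$, the number of such arms is at most
$$\frac{4V}{f_m}(n'\delta^2)^{p/2}=4Me^{-L}(n'\delta^2)^{p/2}\le Cm\,e^{-L+\varepsilon L(1+p/2)}=Cm\,e^{-L/2}.$$
Here we used $M\le4T\delta^2\le4me^{\varepsilon L}$, which follows from Lemma 3(b) and (8). For $L_0$ large, this count is at most $m/6$. So there are at least $m-1-m/6\ge m/2$ flat arms.

If $W(n',2^hn')\le B$, then fewer than $m/4$ arms reach the cap $n'$. At least $m/4$ flat arms must then stop before it. By Lemma 4(b), independence, a union bound over subsets, $q\ge20$ and (9), this has probability at most
$$2^m\big(2^{-2qh}\big)^{m/4}\le2^{-9mh}\le e^{-6mh}\le e^{-2L}.$$
Outside this event $\hat n_h<n'$, which means $\hat n_h\le4B/m$. ∎

### D.3 Conclusion

For nonnegative numbers, $\min\{x,y+w\}\le y+\sqrt{xw}$. Since $q/2\ge p+2$, Lemmas 6 and 7 give, for all $k\ge m$,
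$$\mathbb P(E_k=1)\le e^{-T\Delta_k^2/m}+Ce^{-L}(\delta/\Delta_k)^{p+2}.$$
By Lemma 3(c), the arms $k\ge m$ contribute at most $CV$ to the loss. The arms $k<m$ contribute at most $4V$. This proves Theorem 2.

Finally, an algorithm that knows the multiset of gaps can compute $m$, and hence $n_*$. Let it run only the row scan of height 1 and the column scan at cap $n_*$, and then return the empirical signs. This uses at most $6B=18bT$ pulls. The proofs of Lemmas 6 and 7 apply, with the good cap $n_*$ always tried. Its loss is therefore at most $CV$ on every signed permutation of $\mu$, which proves the second inequality of Theorem 1. ∎
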